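# Disequality Tests and the Decidability Frontier of Parikh Automata over Infinite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety and co-Büchi Parikh automata check their counters against a semilinear constraint at every step, or at almost every step, and their nonemptiness problem is undecidable. We determine which kinds of constraints are responsible. The main step is a new decidable extension of Petri nets: reachability is decidable, and Ackermann-complete, for machines with any number of integer counters and linear disequality tests such as $x\neq y$.

We then classify all families of semilinear sets, where a constraint may be any conjunction of members of the family, applied to integer affine functions of the counters. Nonemptiness is decidable for safety, co-Büchi, and Rabin acceptance if every member is a polyhedron with finitely many lattice cosets removed. For safety acceptance, the only other decidable case is that every member is a finite union of cosets. For co-Büchi acceptance, it is that every member is definable without order. For Rabin acceptance, there is none.

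## 1 Introduction

Specifications of reactive systems often compare counts, for instance requests with responses, or the service received by two clients. Parikh automata [15] express such comparisons by adding up vectors along a run and checking the sum against a semilinear set, the *constraint*. Guha, Jecker, Lehtinen, and Zimmermann [12] carried this model over to infinite words. They proved that nonemptiness is NP-complete if the constraint has to hold once or infinitely often. It is undecidable if the constraint has to hold always (safety) or from some point on (co-Büchi). For this reason, they left aside richer conditions such as Rabin acceptance. Later work has introduced other acceptance mechanisms [10, 11] and has combined several Büchi conditions [2, 11].

However, not every invariant is harmful. If its constraint is a conjunction of linear inequalities, then a safety Parikh automaton is essentially a vector addition system with states (VASS), or Petri net. Reachability for VASS is decidable [20, 16, 17] and Ackermann-complete [19, 7, 18]. So, which constraints can one afford?

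The running example of [12], prefixes with different numbers of $a$'s and $b$'s, suggests a case that the theory of VASS does not cover. Consider the property "at every checkpoint, the servers have handled pairwise different numbers of requests". One server may overtake another between two checkpoints, so the tested differences change sign arbitrarily often. Guessing and checking the signs is not an option, as tests $x<y$ suffice to simulate counter machines.

Disequality tests have been studied for a single nonnegative counter that is compared with constants. There, the concern is the complexity of coverability [1] and of reachability [5]. In higher dimensions, known decidable extensions of VASS include nested zero tests [23, 13] and integer counters without tests [3]. We are not aware of a decidability result that covers tests $x\neq y$.

Our first contribution is such a result. We show that reachability is Ackermann-complete for systems with arbitrarily many integer counters and arbitrary linear disequality tests. These systems contain VASS. It is also decidable whether such a system has a run that visits several semilinear sets infinitely often.

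The algorithm follows the decomposition method of Mayr, Kosaraju, and Lambert. It takes the dimension of the cycle space as a measure of progress from Leroux and Schmitz [19], constrains the ends of components by linear sets as in [13], and uses Rackoff's shortening technique [22]. The classical arguments rely on monotonicity, which disequality tests destroy. Our replacement is geometric. A generic line meets the tested hyperplanes one at a time, each at a point far from all the others. Passing a hyperplane at such a point is a one-counter problem, and its solution can be copied from a given run.

Our second contribution is a classification, which shows that the first result is optimal in a precise sense. Following the format of Schaefer's theorem [24], we fix a family $\Gamma$ of semilinear sets and allow conjunctions of its members, applied to affine functions of the counters. Nonemptiness is decidable for safety, co-Büchi, and Rabin acceptance if all members are *perforated*, i.e., polyhedra with finitely many cosets removed. Otherwise, it is

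- decidable for safety acceptance exactly if all members are finite unions of cosets,
- decidable for co-Büchi acceptance exactly if all members are definable without order, and
- undecidable for Rabin acceptance.

The closest earlier classification we know is due to Shakiba, Sinclair-Banks, and Zetzsche [25]. It concerns the complexity of reaching semilinear *target* sets with one counter, whereas ours concerns the decidability of *invariants* with any number of counters.

Finally, we apply our results to model checking. The geometric characterization of the three classes of constraints and the undecidability reductions are proved in the appendix.

## 2 Definitions

We write $\|\cdot\|$ for the maximum norm. A *form* is a linear map $\mathbb R^d\to\mathbb R$ with integer coefficients. The $i$-th coordinate form is denoted by $x_i$.

**Semilinear Sets.** A *linear set* has the shape $z+P\mathbb N^n$, where $z\in\mathbb Z^d$ and $P$ is an integer matrix whose columns are called *periods*. A *semilinear set* is a finite union of linear sets.

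**Proposition 1** (see [9]). *A subset of $\mathbb Z^d$ is semilinear if and only if it is definable in Presburger arithmetic, if and only if it is a Boolean combination of inequalities $\ell(x)\ge c$ and congruences $\ell(x)\equiv c \pmod m$ for forms $\ell$.*

The standard translations between these representations take elementary time.

**Parikh Automata.** A Parikh automaton $(\mathcal A,C)$ consists of a finite automaton $\mathcal A$, whose transitions carry a letter and a vector in $\mathbb N^d$, and a semilinear constraint $C\subseteq\mathbb Z^d$. A run passes through configurations $q(x)$, where $q$ is the current state and $x$ is the sum of the vectors seen so far. The automaton is *deterministic* (*complete*) if every state has at most one (at least one) outgoing transition for each letter.

Let $F$ be the set of accepting states. An infinite run is *safety*, *co-Büchi*, *Büchi*, or *reachability* accepting if it is in $F\times C$ at all positions, almost all positions, infinitely many positions, or some position, respectively. These are the synchronous conditions of [12]. A *Rabin* Parikh automaton has a second pair $(F',C')$, and a run is accepting if it is co-Büchi accepting for $(F,C)$ and Büchi accepting for $(F',C')$.

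**Disequality Systems.** A *disequality system* $G$ consists of a finite set $Q$ of states, a finite set of transitions $(p,a,q)\in Q\times\mathbb Z^d\times Q$, and, for each state, finitely many *tests* $\ell(x)\neq c$. Here, $\ell$ is a form and $c\in\mathbb Z$.

A *path* is a sequence of consecutive transitions, and its *effect* is the sum of their vectors. By Parikh's theorem, the effects of the paths between two states form an effectively semilinear set. A path started in a configuration $p(x)$, with $x\in\mathbb Z^d$, induces a sequence of configurations. This sequence is a *run* if every configuration passes the tests of its state. We write $p(x)\to^* q(y)$ if some run leads from $p(x)$ to $q(y)$.

**Example 1.** Consider a VASS whose transition vectors have norm at most $W$. Put the tests $x_i\ne-1,\dots,x_i\neq -W$ on every state, for every $i$. The runs of the resulting system that start in $\mathbb N^d$ are exactly the runs of the VASS. Further tests, say $x_1\neq x_2$, can be added to any state.

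A *reachability formula* is built from Presburger formulas and atoms $p(x)\to^*q(y)$ using $\wedge$, $\vee$, and $\exists$. Different atoms may refer to different disequality systems.

## 3 Disequality Systems

In this section, we solve reachability and recurrence problems for disequality systems. For each tested form $\ell$, we can add a counter that is updated by $\ell(a)$, and require in the formula that it starts with the value $\ell(x)$. Hence, we assume that all tests have the shape $x_i\neq c$.

We begin with notation for a strongly connected system $G$, which may be a single state without transitions. Fix a state $o$, and let $I$ be the set of counters occurring in tests. Let $H$, $V$, and $K$ be the group, the real vector space, and the real cone generated by the effects of the simple cycles. Fix a finite set $\Phi$ of forms, none of which vanishes identically on $V$, such that
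$$K=\{v\in V\mid f(v)\ge0\text{ for all }f\in\Phi\}.$$
The *rank* of $G$ is $\dim V+|I|$.

Let $i,j\in I$ be distinct, with $x_i$ not identically zero on $V$. There are two possibilities.

- We have $x_j=(\alpha/\beta)x_i$ on $V$, for a fraction in lowest terms with $\beta>0$. Then, we call $\beta x_j-\alpha x_i$ the *gap form* of $(i,j)$.
- Otherwise, we call $(i,j)$ *independent* and fix a vector $v^{ij}\in H$ with $v^{ij}_i=0\neq v^{ij}_j$.

The set $\mathcal L$ of *watched forms* consists of the gap forms and the forms $x_i$ with $i\in I$.

Let $W\ge1$ bound the absolute values of the constants in tests, as well as $\|a\|$ and $|\ell(a)|$ for all transition vectors $a$ and all $\ell\in\mathcal L\cup\Phi$. A counter of absolute value greater than $W$ passes all its tests. Put $b=6W^2|Q|^2$.

**Remark 1.** Every path decomposes into a simple path and simple cycles. So, its effect is within distance $W|Q|$ of $K$, and every $f\in\Phi$ is at least $-W|Q|$ on it. Closed paths have effects in $H\cap K$. By strong connectivity, paths with the same endpoints have the same effect modulo $H$.

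For $k\ge1$, the *margin* of a vector $v\in\mathbb R^d$ is
$$\mu_k(v)=\min_{f\in\Phi}\bigl(kf(v)-\|v\|\bigr).$$
If $\Phi$ is empty, the margin is $\infty$, and all lower bounds on margins below hold trivially. Otherwise, we have $\mu_k(\theta v)=\theta\mu_k(v)$ for $\theta\ge0$, and $\mu_{2k}(v)=2\mu_k(v)+\|v\|$. Also, $\mu_k$ is Lipschitz with constant $\kappa_k=k\varphi+1$, where $\varphi$ bounds the sum of the absolute values of the coefficients of each $f\in\Phi$.

### 3.1 Runs Far from the Tests

We first show that vectors with a large margin are effects of almost straight paths. Statements of this kind are familiar from the theory of VASS.

**Lemma 1.** *For every $k$, one can compute $R_1$ such that every $a\in H$ with $\mu_k(a)\ge R_1$ is the effect of a closed path at $o$ whose prefixes have effects within distance $R_1$ of the segment $[0,a]$.*

*Proof.* Let $u_1,\dots,u_n$ be the effects of the simple cycles, and let $c_0=\sum_j\|u_j\|$. By rounding coefficients down, every point of $V$ is within distance $c_0$ of $H$. In the same way, every vector in $K\cap H$ is an $\mathbb N$-combination of the $u_j$ plus a remainder in $H$ of norm at most $c_0$. Write each of the finitely many remainders as an integer combination of the $u_j$, and let $m$ bound the absolute values of the coefficients.

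Let $e$ be the effect of a closed path at $o$ that visits all states, and let $w=e+m\sum_ju_j$. By inserting simple cycles into this path, we obtain every vector in $w+(K\cap H)$ as the effect of a closed path at $o$. Choose $c_1\ge1$ with $c_1\ge f(w)$ for all $f\in\Phi$. Then, every $v\in H$ with $f(v)\ge c_1$ for all $f\in\Phi$ is such an effect.

Let $M=k(c_1+2\varphi c_0)$. Fix a closed path for each such $v$ of norm at most $2M+2c_0$, and let $L$ bound the lengths of these paths. Put $R_1=kc_1+c_0+WL$.

If $\|a\|<M$, then $a$ is itself the effect of one of the fixed paths. Otherwise, cut $[0,a]$ into equal pieces of norm between $M$ and $2M$. As $\mu_k(a)\ge0$, every $f\in\Phi$ is at least $M/k$ on a piece. Move each inner cut point by at most $c_0$ into $H$. Now, each piece has norm at most $2M+2c_0$, and every $f$ is at least $c_1$ on it. Concatenating the corresponding fixed paths proves the claim. ∎

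Next, we describe how a single counter gets past its tests. Let $H_i\subseteq\mathbb Z$ be the projection of $H$ to coordinate $i$, and let $e_q$ be the effect of a shortest path from $o$ to $q$. The *$i$-class* of a configuration $q(z)$ is $z_i-(e_q)_i$ modulo $H_i$. By Remark 1, it is invariant along paths.

An *upward crossing* for $i\in I$ is a path, together with an initial value for counter $i$, that takes this counter from below $-b$ to above $b$ and passes all tests on it. Tests on other counters are ignored. Its *class* is the common $i$-class of its configurations. *Downward crossings* are defined symmetrically.

**Lemma 2.** *For each $i\in I$ and each direction, the set of classes of crossings is finite and computable. Given $M$, one can compute a crossing in each of these classes that is a closed path at $o$ and that starts and ends with $|x_i|>M$.*

*Proof.* Consider an upward crossing. As $2b>W|Q|$, some simple cycle increases counter $i$. In particular, $H_i\neq\{0\}$. Going from $o$ to this cycle, repeating it $2W|Q|$ times, and returning yields a closed path $\gamma$ of length at most $4W|Q|^2$ that increases counter $i$.

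Take a minimal infix of the crossing that is still an upward crossing, and remove repetitions of pairs of a state and a counter value. This preserves the class. The result has length at most $|Q|(2b+1)+1$ and values in $[-b-W,b+W]$. So, all classes can be found by enumeration.

Finally, connect both ends to $o$ by shortest paths, and add $M+W|Q|$ copies of $\gamma$ at both ends. In the added prefix, the counter stays below $-b+W|Q|+4W^2|Q|^2\le-W$. Symmetrically, it stays above $W$ in the added suffix. Hence, no test is violated. ∎

The following lemma is the core of our argument. It says that, far from the tests, the counters can be treated one at a time. Call a pair $(x,y)$ of integer vectors *$(k,R)$-good* if

- (a) $|\ell(x)|\ge R$ and $|\ell(y)|\ge R$ for all $\ell\in\mathcal L$,
- (b) $y-x\in H$ and $\mu_k(y-x)\ge R$, and
- (c) for each $i\in I$ with $x_i<0<y_i$ (with $x_i>0>y_i$), there is an upward (a downward) crossing for $i$ of class $x_i \bmod H_i$.

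**Lemma 3.** *For every $k$, one can compute $R$ such that $o(x)\to^*o(y)$ for all $(k,R)$-good pairs $(x,y)$.*

*Proof.* Let $a=y-x$ and $\kappa=\kappa_{2k}$. Let $J\subseteq I$ contain the counters whose signs in $x$ and $y$ differ. We choose integers $R_1,D_1,R_2,D_2,R$ in this order, all independently of $x$ and $y$.

*Straight moves.* Let $R_1$ be given by Lemma 1 for $2k$. Then, $o(z)\to^*o(z')$ holds under the following condition:

> (S) We have $z'-z\in H$ and $\mu_{2k}(z'-z)\ge R_1$. For each $i\in I$, the values $z_i$ and $z_i'$ have the same sign and absolute value greater than $R_1+W$.

Indeed, the path from Lemma 1 keeps all tested counters above $W$ in absolute value.

*Crossings.* Apply Lemma 2 with $M=R_1+W$ to all tested counters, directions, and classes. For $i\in J$, let $\delta_i$ be the resulting crossing with the direction and class given by (c), and let $s_i$ be its initial value.

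There is a computable $D_1$ with the following property. For each $w\in x+V$ with $w_i=0$, there is a $z\in x+H$ with $z_i=s_i$ such that $\delta_i$, started in $o(z)$, stays within distance $D_1$ of $w$. To find $z$, first round $w$ to a point of $x+H$ within the distance $c_0$ from Lemma 1. The $i$-th entry of this point has absolute value at most $c_0$ and is congruent to $s_i$ modulo $H_i$. So, it can be corrected by adding a bounded multiple of a fixed vector of $H$ whose $i$-th entry generates $H_i$.

Put $R_2=R_1+W+2\kappa D_1+1$.

*A generic line.* We consider shifts $e=\sum n_{ij}v^{ij}$, where the sum ranges over the independent pairs and $n_{ij}\in\{0,\dots,2d^2R_2\}$. Let $D_2$ bound their norms. Choose $R$ such that $R\ge R_2+D_2+\kappa(D_1+D_2)$, and such that $R\ge\beta R_2$ for every gap form $\beta x_j-\alpha x_i$.

As $R>D_2$, the tested counters have the same signs in $x+e$ as in $x$, and in $y+e$ as in $y$. So, for each $i\in J$, the segment from $x+e$ to $y+e$ contains a unique point $w^i$ with $w^i_i=0$. Its entries are
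$$w^i_j=x_j+e_j-\frac{a_j}{a_i}(x_i+e_i).$$
We claim that some shift satisfies
$$|w^i_j|\ge R_2\qquad\text{for all }i\in J\text{ and }j\in I\setminus\{i\}.\tag{1}$$

If $(i,j)$ has a gap form $\ell$, then $\ell$ vanishes on $V$. So, $\beta|w^i_j|=|\ell(w^i)|=|\ell(x)|\ge R$ for every shift. If $(i,j)$ is independent, then increasing $n_{ij}$ by one changes $w^i_j$ by the nonzero integer $v^{ij}_j$. Thus, when the other coefficients are fixed, at most $2R_2$ values of $n_{ij}$ violate (1) for this pair. Each of the at most $d^2$ pairs therefore excludes a fraction of less than $1/d^2$ of the shifts. This proves the claim.

*The run.* If $J$ is empty, then (S) applies to $x$ and $y$. Otherwise, fix a shift satisfying (1). The points $w^i$ are then at distance at least $R_2$ from each other. Order them along the segment, and place $\delta_i$ near $w^i$ as described above. This yields a run, as counter $i$ passes its tests, while every other tested counter has absolute value at least $R_2-D_1>R_1+W$.

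It remains to connect $x$ to the first crossing, each crossing to the next one, and the last crossing to $y$. We check (S) for these connections. All endpoints lie in $x+H$. At both ends of a connection, every tested counter has absolute value greater than $R_1+W$. It also has the sign that it has in the interior of the corresponding part of the segment.

The difference between the ends of this part is a vector $\theta a$ with $\theta>0$, and
$$\mu_{2k}(\theta a)=2\theta\mu_k(a)+\|\theta a\|\ge\|\theta a\|.$$
An inner connection differs from $\theta a$ by at most $2D_1$, and $\|\theta a\|\ge R_2$. The first and the last connection differ from $\theta a$ by at most $D_1+D_2$, and $\|\theta a\|\ge R-D_2$. In both cases, the margin is at least $R_1$, by the choice of $R_2$ and $R$. ∎

### 3.2 Pumping

To apply Lemma 3, we need to get away from the tests. We use Rackoff's technique [22] and additionally keep track of signs.

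**Lemma 4.** *For every $R\ge W$, one can compute $B$ and $L$ such that the following holds. Let $\rho$ be a run from $p(x)$, and for each $\ell\in\mathcal L$ let $t_\ell$ be a position of $\rho$ at which $|\ell|>B$. Then, some run of length at most $L$ leads from $p(x)$ to a configuration $p'(x')$ such that, for each $\ell\in\mathcal L$,*

- *$|\ell(x')|>R$, and*
- *at some position $t\le t_\ell$ of $\rho$, the form $\ell$ has the sign of $\ell(x')$ and absolute value greater than $R$.*

*Proof.* We prove the statement for every subset $\mathcal M\subseteq\mathcal L$ in place of $\mathcal L$, ignoring the tests on counters $x_i\notin\mathcal M$. We use induction on $n=|\mathcal M|$, with the bounds
$$B_0=R,\qquad L_0=0,\qquad B_n=R+WL_{n-1},\qquad L_n=|Q|(2B_n+1)^n+L_{n-1}.$$

The case $n=0$ is trivial. For $n>0$, let $t$ be the first position at which some $\ell\in\mathcal M$ exceeds $B_n$ in absolute value. Before $t$, remove repetitions of the state and the values of the forms in $\mathcal M$. This leaves a prefix of length at most $|Q|(2B_n+1)^n$, which ends with the same state and the same values of these forms.

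All the marked positions are at or after $t$, and $B_n\ge B_{n-1}$. So, the induction hypothesis applies to $\mathcal M\setminus\{\ell\}$ and the suffix of $\rho$ starting at $t$. Append the resulting path to the shortened prefix. Along this path, $\ell$ changes by at most $WL_{n-1}$. Hence, it keeps its sign, stays above $R$ in absolute value, and violates no test. Position $t$ is the required witness for $\ell$. ∎

A run is *$N$-wide* if every watched form exceeds $N$ in absolute value at some position. A vector $g\in\mathbb Z^d$ is *outward* at $x$ if, for all $\ell\in\mathcal L$,
$$\ell(g)>0\implies\ell(x)>b\qquad\text{and}\qquad\ell(g)<0\implies\ell(x)<-b.$$

**Lemma 5.** *For every $k$, one can compute $N\ge1$ and a semilinear relation ${\rightsquigarrow}\subseteq{\to^*}$ with the following property. Let there be an $N$-wide run from $p(x)$ to $q(y)$. Let $g$ be outward at $x$ and $h$ be outward at $y$, with*
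$$h-g\in V\qquad\text{and}\qquad\mu_k\bigl((y+Nh)-(x+Ng)\bigr)\ge N.$$
*Then, $p(x+Ng)\rightsquigarrow q(y+Nh)$.*

*Proof.* Take $R$ from Lemma 3. Take $B$ and $L$ from Lemma 4 for the threshold $\max(R,b)+W|Q|$, and let $L'=L+|Q|$.

We define $c\rightsquigarrow c'$ to hold if there is a $(k,R)$-good pair $(x',y')$ and there are runs of length at most $L'$ from $c$ to $o(x')$ and from $o(y')$ to $c'$. This relation is Presburger-definable, as Lemma 2 turns (c) into a condition on residues. It is contained in $\to^*$ by Lemma 3.

Choose $N\ge\max(B,\,R+W+2\kappa_kWL')$ divisible by the index of $H$ in $V\cap\mathbb Z^d$ and by the generators of all nonzero $H_i$.

Let $\rho$ be the given run, and fix positions $t_\ell$ witnessing that it is wide. Apply Lemma 4 and then follow a shortest path to $o$. This yields a run of length at most $L'$ from $p(x)$ to some $o(x^*)$. On the added path, the watched forms keep their signs and stay above $\max(R,b)$ in absolute value. The same argument in the reversed system, with the same positions $t_\ell$, yields a run from some $o(y^*)$ to $q(y)$.

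Translate these two runs by $Ng$ and $Nh$, respectively, and put $x'=x^*+Ng$ and $y'=y^*+Nh$. On the first run, a watched form with $\ell(g)=0$ is unaffected. A watched form with $\ell(g)\neq0$ has the sign of $\ell(g)$ and absolute value greater than $N-WL'\ge R+W$ throughout, as $g$ is outward. The second run is analogous. So, both translates are runs, and $(x',y')$ satisfies (a).

Both $y-x$ and $(x^*-x)+(y-y^*)$ are effects of paths from $p$ to $q$. Hence, their difference $y^*-x^*$ is in $H$. Also, $N(h-g)\in H$, so $y'-x'\in H$. This vector differs from $(y+Nh)-(x+Ng)$ by at most $2WL'$. Its margin is thus at least $R$, which proves (b).

For (c), suppose that $x'_i<0<y'_i$, and let $t$ be the position fixed for the form $x_i$. Then, counter $i$ is below $-b$ at some position of $\rho$ at or before $t$. If $g_i=0$, this follows from Lemma 4. Otherwise, we have $g_i<0$, and the first position works because $g$ is outward. Symmetrically, counter $i$ is above $b$ at some position at or after $t$.

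So, $\rho$ contains an upward crossing, and $H_i\neq\{0\}$. The class of this crossing is the $i$-class of $p(x)$, which is $x^*_i\equiv x_i'\pmod{H_i}$. The downward case is symmetric. ∎

When Lemma 5 does not apply, some form will be bounded, and we store its value in the state. Given a form $\ell$ and a bound $B$, consider the states $(q,n)$ with $|n|\le B$. Each transition $(p,a,q)$ of $G$ induces transitions with vector $a$ from $(p,n)$ to $(q,n+\ell(a))$, whenever both states exist. We use this construction in two ways.

- For $\ell=f\in\Phi$, each state $(q,n)$ inherits the tests of $q$. We call the result $G\langle f,B\rangle$ and *represent* $p(x)$ by $(p,0)(x)$. The runs from there correspond to the runs of $G$ from $p(x)$ on which $f$ stays within $B$ of $f(x)$.
- For $\ell\in\mathcal L$, we *represent* $p(x)$ by $(p,\ell(x))(x)$, provided that $|\ell(x)|\le B$. Write $\ell=\beta x_j-\alpha x_i$, with $\alpha=0$ and $\beta=1$ for a coordinate form. In state $(q,n)$, a test $x_j\neq c$ of $q$ is equivalent to $\alpha x_i\neq\beta c-n$. Accordingly, we replace it by a test on $x_i$, drop it if it is always true, or delete the state if it is always false. The other tests are inherited. We call the result $G[\ell,B]$. Its runs from representatives correspond to the runs of $G$ on which $|\ell|\le B$.

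**Lemma 6.** *Every strongly connected component of $G\langle f,B\rangle$ or $G[\ell,B]$ has smaller rank than $G$.*

*Proof.* In both systems, cycles have effects in $V$, and only counters in $I$ are tested. In the first system, cycles even have effects in $V\cap\ker f\neq V$. In the second one, counter $j$ is no longer tested. ∎

### 3.3 Reachability

**Theorem 1.** *Satisfiability of reachability formulas is decidable in Ackermannian time. In particular, reachability in disequality systems is Ackermann-complete.*

*Proof.* Hardness follows from Example 1 and the Ackermann-hardness of VASS reachability [7, 18].

A *query* consists of *blocks* $(G_j,p_j,q_j)$ for $1\le j\le n$, with each $G_j$ strongly connected, and a semilinear set $\Lambda$ of tuples $(x^1,y^1,\dots,x^n,y^n)$. A *solution* is a tuple in $\Lambda$ such that $p_j(x^j)\to^*q_j(y^j)$ in $G_j$ for all $j$.

A run of an arbitrary system can be cut at its transitions between components. There are finitely many possible sequences of such transitions, and each transition amounts to a linear equation between adjacent endpoints. Hence, satisfiability of a formula reduces to solvability of one of finitely many queries.

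We describe a step that either accepts a query or replaces it by finitely many simpler ones. Objects such as $K$, $\mathcal L$, and $b$ always refer to the block under consideration.

First, add to $\Lambda$ the requirement that each $y^j-x^j$ is the effect of a path from $p_j$ to $q_j$. Then, split $\Lambda$ into linear sets on which, for each watched form $\ell$, each of $\ell(x^j)$ and $\ell(y^j)$ stays in one of the intervals
$$(-\infty,-b),\qquad[-b,b],\qquad(b,\infty).\tag{2}$$
We treat these linear sets separately, so assume that $\Lambda$ is one of them. Let $\pi=(g^1,h^1,\dots,g^n,h^n)$ be the sum of its periods.

By (2), $g^j$ is outward at $x^j$ and $h^j$ is outward at $y^j$, for every tuple in $\Lambda$. Also, $y^j-x^j$ stays within bounded distance of the closed cone $K$. So, for every period, the corresponding difference lies in $K$. There are two cases.

*Case 1: $f(h^j-g^j)=0$ for some $j$ and some $f\in\Phi$.* Then, $f$ vanishes on the corresponding difference of every period. So, $f(y^j-x^j)$ has a constant value $c$ on $\Lambda$. By Remark 1, applied to prefixes and suffixes, $f$ stays within $|c|+W|Q|$ of its initial value on every run of this block. We replace $G_j$ by $G_j\langle f,|c|+W|Q|\rangle$ and cut into components as above.

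*Case 2: $f(h^j-g^j)>0$ for all $j$ and all $f\in\Phi$.* Choose $k$ with $\mu_k(h^j-g^j)>0$ for all $j$. Compute $N_j$ and $\rightsquigarrow_j$ for $G_j$ by Lemma 5. Check whether some tuple in $\Lambda$ satisfies $p_j(x^j)\rightsquigarrow_jq_j(y^j)$ for all $j$, which is a Presburger question. If so, this tuple is a solution, and we accept.

Suppose that there is no such tuple. Then, no solution $\lambda$ has an $N_j$-wide run in every block $j$. Indeed, the margins of the differences in $\lambda+tN_1\cdots N_n\pi\in\Lambda$ tend to infinity with $t$. So, by Lemma 5, this tuple would pass the check for large $t$.

Thus, every solution has a block $j$ and a watched form $\ell$ with $|\ell|\le N_j$ throughout the run of that block. We branch over $j$ and $\ell$, replace $G_j$ by $G_j[\ell,N_j]$, and cut into components.

In both cases, we also branch over the stored values in the first and the last state, and add to $\Lambda$ that the first configuration is a representative. Unless we have accepted, the query is solvable if and only if one of the new queries is.

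*Termination and complexity.* By Lemma 6, each step replaces a block by blocks of smaller rank. Let $d$ be the largest dimension. The vector counting the blocks of ranks $2d,\dots,0$ decreases lexicographically along each branch. As branching is finite, the algorithm terminates by Kőnig's Lemma.

Each step takes elementary time. It only involves Presburger arithmetic, linear and integer programming, and enumerations up to the bounds in Lemmas 1–5, which are elementary in $k$ and the size of the block. So, the $t$-th vector on a branch is bounded by $\eta^t(s)$, where $\eta$ is a fixed elementary function and $s$ is the size of the initial query. By [8], a lexicographically decreasing sequence in $\mathbb N^{2d+1}$ with this property has length at most Ackermannian in $d+s$. The same kind of bound follows for the total running time, as in [19]. ∎

### 3.4 Recurrence

Given semilinear sets $S_1,\dots,S_r$ of configurations, call an infinite run *fair* if it visits each $S_j$ infinitely often. Jančar [14] solved a problem of this kind for Petri nets and conditions comparing places with constants. For disequality systems, we obtain a solution from Lemma 5.

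**Theorem 2.** *Given a disequality system and $S_1,\dots,S_r$, one can compute in primitive recursive time a reachability formula defining the configurations from which a fair run starts.*

*Proof.* By storing the parity of the number of steps in the state and adding both parity classes to the list, we can assume that $S_1$ and $S_2$ are disjoint.

We use induction on the largest rank of a component. An infinite run eventually stays in one component, so it suffices to treat a strongly connected system $G$. We define a set $X$ by a reachability formula such that a fair run starts from every element of $X$, and every fair run visits $X$. The desired formula then says that $X$ is reachable.

Split each $S_j$ into *pieces* $Y=\{q\}\times(z+P\mathbb N^n)$ on which every watched form stays in one of the intervals (2). Let $M_Y=P\mathbb N^n\cap V$. Every vector in this monoid is outward at every point of $Y$, and adding it does not leave $Y$.

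Call $Y$ *interior* if there is an $h_Y\in M_Y$ with $f(h_Y)>0$ for all $f\in\Phi$. We can decide this and compute $h_Y$ by integer programming. Choose $k$ with $\mu_k(h_Y)>0$ for all interior pieces, and take $N$ from Lemma 5. The set $X$ contains the following configurations.

1. Those whose representative starts a fair run of $G\langle f,W|Q|\rangle$, for some $f\in\Phi$.
2. Those whose representative starts a fair run of $G[\ell,N]$, for some $\ell\in\mathcal L$.
3. Those $q_1(z^1)$ for which there are interior pieces $Y_j$ of $S_j$ for $1\le j\le r$, and configurations $q_j(z^j)\in Y_j$ for $1\le j\le r+1$, where $Y_{r+1}=Y_1$, such that
   - an $N$-wide run leads from $q_j(z^j)$ to $q_{j+1}(z^{j+1})$ for each $j\le r$, and
   - $z^{r+1}-z^1\in N\cdot M_{Y_1}$.

In the first two items, fairness ignores the stored value. These sets are definable by Lemma 6 and the induction hypothesis. The third set is definable because wideness can be expressed using intermediate configurations.

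*A fair run starts from every element of $X$.* This is clear for the first two items. For the third, let $g\in M_{Y_j}$. By Lemma 5, we have
$$q_j(z^j+Ng)\to^*q_{j+1}\bigl(z^{j+1}+Nt\,h_{Y_{j+1}}\bigr)$$
for all large $t$. Starting with $j=1$ and $g=0$, we can thus pass through $Y_2,\dots,Y_{r+1}$. By the last requirement, we arrive in $q_1(z^1+Ng')$ for some $g'\in M_{Y_1}$. So, we can repeat this forever. Every round is nonempty, as $S_1\cap S_2=\emptyset$, and the result is a fair run.

*Every fair run $\rho$ visits $X$.* Suppose that some $f\in\Phi$ does not tend to $+\infty$ along $\rho$. As $f$ never drops by more than $W|Q|$, it is then bounded from above. A configuration at which it is maximal satisfies Item 1. Similarly, if some watched form is eventually bounded by $N$ in absolute value, then Item 2 applies.

Otherwise, choose for each $j$ a piece $Y_j$ of $S_j$ that is visited infinitely often. By Dickson's Lemma and the pigeonhole principle, there is an infinite sequence of visits to $Y_j$ whose coefficient vectors in $\mathbb N^n$ are nondecreasing and congruent modulo $N$. The difference between a later and an earlier one of these visits is the effect of a closed path. So, it lies in $N\cdot M_{Y_j}$. As all $f\in\Phi$ tend to infinity along $\rho$, the piece $Y_j$ is interior.

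Every watched form exceeds $N$ in absolute value infinitely often. Hence, we can pick successive visits to $Y_1,\dots,Y_r,Y_1$ with $N$-wide runs in between. Taking the first and the last visit from the sequence chosen for $Y_1$ establishes Item 3.

Finally, the recursion has depth at most $2d+1$ and elementary cost at each level. ∎

## 4 Three Classes of Constraints

We now return to Parikh automata and introduce the classes that govern their nonemptiness problem. A set $S\subseteq\mathbb Z^d$ is

- *equational* if it is defined by a positive Boolean combination of equations $\ell(x)=c$ and congruences,
- *order-free* if it is defined by an arbitrary Boolean combination of equations and congruences, and
- *perforated* if $S=\Pi\setminus E$, where $\Pi\subseteq\mathbb Z^d$ is defined by a conjunction of inequalities and $E$ is equational.

The equational sets are exactly the finite unions of cosets $z+P\mathbb Z^n$, by the Smith normal form. All three classes are closed under intersections and under preimages by integer affine maps. Each of them is characterized by one forbidden pattern. In the following, $x,y,v$ range over $\mathbb Z^d$ and $t$ ranges over $\mathbb Z$.

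**Theorem 3.** *Let $S$ be semilinear.*

1. *$S$ is equational if and only if it has no* wall*: vectors $x,v$ with $x\notin S$ and $x+tv\in S$ for all $t\ge1$.*
2. *$S$ is order-free if and only if it has no* half-line*: vectors $x,v$ with $x+tv\in S\iff t\ge0$.*
3. *$S$ is perforated if and only if it has no* dead end*: vectors $x,y,v$ with $x+tv\in S$ for all $t\ge0$, with $y\in S$, and with $y+tv\notin S$ for all $t\ge1$. In this case, $\Pi$ and $E$ can be computed in elementary time.*

The proof is in Appendix A. Item 2 is close to Conant's theorem that there is no structure strictly between $(\mathbb Z,+)$ and Presburger arithmetic [6]. Membership in each class is decidable, as we can enumerate defining formulas and forbidden patterns in parallel.

## 5 Decision Problems

### 5.1 Nonemptiness

We first prove a general positive result. Identify states with integers, so that configurations are vectors in $\mathbb Z^{1+d}$. An *acceptance formula* is a positive Boolean combination of conditions

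- $\Diamond S$ and $\Box\Diamond S$ (the run visits $S$ at least once, or infinitely often), where $S$ is any semilinear set, and
- $\Box S$ and $\Diamond\Box S$ (the run is always, or almost always, in $S$), where $S$ is perforated.

If $C$ is perforated, then so is $F\times C$, since $F$ is an interval with finitely many points removed.

**Theorem 4.** *The following problem is Ackermann-complete: Given a Parikh automaton and an acceptance formula, does some infinite run satisfy the formula?*

*Proof.* An integer counter is the difference of two Parikh counters. So, after adding idle loops, VASS reachability is expressed by $\Box(x\ge0)\wedge\Diamond(\text{target})$. This yields hardness.

For the upper bound, let $S=\Pi\setminus E$ be perforated. We construct a disequality system $G_S$ that simulates the automaton and keeps its entire configuration in the counters. A state of $G_S$ stores the state of the automaton, the residues needed to evaluate the congruences of $E$, and a guessed set $Z$ of equations of $E$. We only allow states for which $E$ evaluates to false when the equations in $Z$ are false and all other equations are true.

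Such a state tests the negations of the equations in $Z$. For each inequality $\ell(x)\ge c$ of $\Pi$, it also tests $\ell(x)\ne c-1,\dots,\ell(x)\neq c-W$, where $W$ bounds the change of $\ell$ in one step. Recall that $E$ is a positive combination. Hence, when started in $\Pi$ with the correct state and residues, the runs of $G_S$ project exactly onto the runs of the automaton that stay in $S$.

By distributivity and closure under intersection, it suffices to treat formulas
$$\Box S\wedge\Diamond\Box S'\wedge\bigwedge_i\Diamond T_i\wedge\bigwedge_j\Box\Diamond S_j .$$
Such a formula is satisfied by some run if and only if $G_S$ has a finite run from the initial configuration that visits all $T_i$, in some order, and ends in a configuration from which $G_{S\cap S'}$ has a run that is fair for the $S_j$. Both systems have to be started correctly, which is a Presburger condition. By Theorem 2, all of this is expressed by a reachability formula, and Theorem 1 applies. ∎

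Now, let $\Gamma$ be a family of semilinear sets, possibly infinite and of varying dimensions. A *$\Gamma$-constraint* is a set
$$\{x\mid A_1x+c_1\in S_1\wedge\dots\wedge A_nx+c_n\in S_n\}$$
with $S_j\in\Gamma$, integer matrices $A_j$, and integer vectors $c_j$. A *$\Gamma$-automaton* is a Parikh automaton whose constraint $C$ is a $\Gamma$-constraint. For Rabin acceptance, the Büchi constraint $C'$ is unrestricted.

**Theorem 5.** *Let $\Gamma$ be a family of semilinear sets.*

1. *Nonemptiness of safety $\Gamma$-automata is decidable if and only if all sets in $\Gamma$ are perforated or all are equational.*
2. *Nonemptiness of co-Büchi $\Gamma$-automata is decidable if and only if all sets in $\Gamma$ are perforated or all are order-free.*
3. *Nonemptiness of Rabin $\Gamma$-automata is decidable if and only if all sets in $\Gamma$ are perforated.*

*Undecidability already holds for deterministic automata, and in Item 3 with $C'=\mathbb Z^d$.*

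| Sets in $\Gamma$ | Safety | Co-Büchi | Rabin |
|---|---|---|---|
| both $x\ge0$ and $x\neq0$ | dec. | dec. | dec. |
| $x=0\vee y=0$ | dec. | dec. | undec. |
| $x=0\vee y\neq0$ | undec. | dec. | undec. |
| $x\ge0\vee y\ge0$ | undec. | undec. | undec. |

*Table 1: Nonemptiness for four sample families.*

*Proof.* The undecidability results are proved in Appendix B. Decidability for perforated sets follows from Theorem 4. Two positive cases remain.

Let $C$ be order-free, defined by congruences modulo $m$ and by equations involving $n$ forms. Let $W$ bound the absolute values of the constants in these equations and the change of each form in one step. We claim that there is a computable $L_n$ with the following property. Every path of length $L_n$, started in any configuration, contains a nonempty closed subpath $\gamma$ such that

- the effect of $\gamma$ is in $m\mathbb Z^d$, and
- each of the $n$ forms either vanishes on this effect or has absolute value greater than $W$ throughout $\gamma$.

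For $n=0$, take $L_0=|Q|m^d$. For $n>0$, let $B=W+WL_{n-1}$ and $L_n=L_0(2B+1)^n+L_{n-1}$. If all forms are bounded by $B$ in absolute value during the first $L_0(2B+1)^n$ steps, then the pigeonhole principle yields $\gamma$. Otherwise, some form exceeds $B$ in absolute value there, and remains above $W$ for the next $L_{n-1}$ steps. We apply the induction hypothesis to these steps and the other forms.

Now, suppose that the path stays in $F\times C$, and repeat $\gamma$ forever from the point where it starts. Corresponding configurations in different rounds agree on the state, on the congruences, and on the equations whose form vanishes on the effect of $\gamma$. The remaining equations are false in the first round. They are also false in all but finitely many rounds, as their forms change by a fixed nonzero amount per round. Hence, almost all configurations are in $F\times C$. If $C$ is given by a positive combination, then all of them are, because making more equations true does no harm.

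Consequently, a safety automaton with an equational constraint is nonempty if and only if some path of length $L_n$ from the initial configuration stays in $F\times C$. A co-Büchi automaton with an order-free constraint is nonempty if and only if such a path starts in some reachable configuration. Both conditions are decidable, as the reachable configurations of a Parikh automaton form an effectively semilinear set. ∎

**Remark 2.** The reduction for co-Büchi nonemptiness in the appendix of [12] uses an order-free constraint, which appears to contradict Item 2. However, its simulated counters can be negative after the unconstrained prefix of a run, so the reduction needs the additional conjunct that they are nonnegative. The undecidability statement in [12] is correct, and Item 2 shows that its proof has to use the order.

### 5.2 Model Checking

Model checking against deterministic reachability or Büchi Parikh automata is undecidable, even for finite-state systems [12]. For equational constraints, we obtain decidability even for Petri nets.

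**Corollary 1.** *Consider specifications that are positive Boolean combinations of complete deterministic Parikh automata of the following two kinds:*

- *safety or co-Büchi automata with arbitrary semilinear constraints, and*
- *reachability or Büchi automata with equational constraints.*

*Given such a specification and a letter-labeled disequality system with an initial configuration, it is decidable whether the labels of all infinite runs satisfy the specification.*

*Proof.* Take the product of the system and all the automata, representing integer counters as differences. The configurations that violate a test of the system form an equational set. So, being a run of the system is a condition $\Box S$ with $S$ perforated.

Rejection by an automaton of the first kind is a condition $\Diamond S$ or $\Box\Diamond S$ with $S$ semilinear. Rejection by an automaton of the second kind is a condition $\Box S$ or $\Diamond\Box S$, where $S$ is the complement of an equational set. Thus, the violating runs are described by an acceptance formula, and Theorem 4 applies. ∎

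For example, one can verify that a Petri net satisfies "at infinitely many checkpoints, some two servers have handled the same number of requests".

## 6 Conclusion

We have shown that arbitrary linear disequality tests can be added to vector addition systems while reachability remains Ackermann-complete. This yields Parikh automata on infinite words that combine safety, co-Büchi, Büchi, and reachability conditions and still have a decidable nonemptiness problem, provided the safety and co-Büchi constraints are perforated. Among classes of semilinear constraints closed under conjunction and affine substitution, the perforated sets form the largest one with this property. Pure safety and pure co-Büchi acceptance each have exactly one further maximal decidable class.

Two questions remain. First, our lower bound in Theorem 4 uses a reachability condition, and we have not determined the exact complexity of pure safety or co-Büchi nonemptiness with perforated constraints. Second, our classification allows a set from $\Gamma$ to be used several times within a constraint. We leave open the finer classification for a single fixed constraint.

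## Appendix A: Proof of Theorem 3

On a line, an equation holds either everywhere or in at most one point. Hence, for any finite set of equations and congruences, and any $x$ and $v$, there is an $n\ge1$ with the following property:

> (∗) The same atoms hold at all points $x+tnv$ with $t\neq0$, and each of these atoms also holds at $x$.

So, equational sets have no wall, and order-free sets have no half-line. Next, let $S=\Pi\setminus E$ be perforated, with $x+\mathbb Nv\subseteq S$ and $y\in S$. Then, $y+\mathbb Nv\subseteq\Pi$, and (∗) applied to $y$ yields $y+nv\notin E$. So, $S$ has no dead end. It remains to prove the three converses.

**1.)** Let $S$ have no wall, and let $z+P\mathbb N^n\subseteq S$. Given $x\in z+P\mathbb Z^n$, let $v$ be a large multiple of the sum of the periods. Then, $x+tv\in z+P\mathbb N^n$ for all $t\ge1$, so $x\in S$. Thus, every linear set in a representation of $S$ can be replaced by the coset it generates.

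**2.)** Let $S\subseteq\mathbb Z^d$ have no half-line. We use induction on $d$, the case $d=0$ being trivial. Describe $S$ by congruences modulo $m$ and inequalities $\ell_j(x)\ge c_j$ with $\ell_j\neq0$.

For $v\in m\mathbb Z^d$ and any $x$, there is a $T\ge1$ such that membership of $x+tv$ in $S$ is constant for $t\ge T$ and constant for $t\le-T$. These two values agree. If, say, the first were true and the second false, then $x+Tv$ and $2Tv$ would form a half-line. We refer to this as *symmetry*.

The hyperplanes $\ker\ell_j$ cut $\mathbb R^d$ into open chambers. Call $x$ *far* if $|\ell_j(x)|>|c_j|$ for all $j$. Fix a residue class modulo $m$. Each chamber $A$ contains far points of this class, and they all have the same membership value $\chi(A)$. Symmetry, applied to some $v\in A\cap m\mathbb Z^d$, yields $\chi(A)=\chi(-A)$.

Let $A$ and $B$ be chambers separated by a single hyperplane. Choose $v\in m\mathbb Z^d$ in the relative interior of their common facet, and a far point $x\in A$ in the fixed class. For large $t$, the point $x+tv$ is far and lies in $A$, while $x-tv$ is far and lies in $-B$. So, $\chi(A)=\chi(-B)=\chi(B)$. Any two chambers are linked by a chain of such pairs, so $\chi$ is constant.

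Therefore, $S$ agrees with a union of residue classes outside the finitely many hyperplanes $\ell_j(x)=c$ with $|c|\le|c_j|$. The integer points of such a hyperplane, if there are any, are the image of $\mathbb Z^{d-1}\times\{0\}$ under an affine automorphism of $\mathbb Z^d$. By the induction hypothesis, $S$ is order-free on each of these hyperplanes. Hence, $S$ is order-free.

**3.)** The empty set is perforated. So, let $S=\bigcup_j(z_j+P_j\mathbb N^{n_j})$ be nonempty and have no dead end. Let $U$ be the union of the real cones generated by the individual matrices $P_j$, and let $D=U\cap\mathbb Z^d$. We proceed in four steps.

*(i) If $x+tv\in S$ for infinitely many $t\ge0$, then $v\in D$. Conversely, if $v\in D$ and $y\in S$, then $y+tv\in S$ for infinitely many $t\ge0$.*

For the first claim, Dickson's Lemma yields $t<t'$ with $(t'-t)v\in P_j\mathbb N^{n_j}$ for some $j$. For the second claim, there are arbitrarily large $n$ with $nv\in P_j\mathbb N^{n_j}$ for some $j$. As $z_j,y,nv$ is not a dead end, we have $y+tnv\in S$ for some $t\ge1$.

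*(ii) If $v,w\in D$, then $\lambda w+v\in D$ for all large integers $\lambda$.*

Describe $S$ by inequalities and congruences modulo $m$. By scaling, we may assume $v,w\in m\mathbb Z^d$. Fix $y\in S$. By (i), we can choose $s$ with $y+sv\in S$, and so large that each inequality $\ell(x)\ge c$ of the description with $\ell(v)\ne0$ holds at $y+sv$ if and only if $\ell(v)>0$.

Let $\lambda$ be so large that $\ell(\lambda w+v)$ has the sign of $\ell(w)$ for every form of the description with $\ell(w)\neq0$. For large $t$, the points $y+sv+tw$ and $y+t(\lambda w+v)$ then satisfy the same atoms. By (i), the former is in $S$ for infinitely many $t$. So, the latter is as well, and $\lambda w+v\in D$.

*(iii) $D$ is closed under addition.*

Let $u,v\in D$. The set $J$ of all $\theta\in[0,1]$ with $(1-\theta)u+\theta v\in U$ is a finite union of closed intervals with rational endpoints. Let $\theta_0$ be maximal with $[0,\theta_0]\subseteq J$, and suppose that $\theta_0<1$. Apply (ii) to $v$ and an integral positive multiple $w$ of $(1-\theta_0)u+\theta_0v$. This yields elements of $J$ above $\theta_0$ and arbitrarily close to it, a contradiction. So, $1/2\in J$ and $u+v\in D$.

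*(iv) $S$ is perforated.*

By (iii), $D$ consists of the integer points of the cone $K$ generated by all periods together. Let $\Pi$ be the set of integer points of the rational polyhedron $\operatorname{conv}\{z_j\}_j+K$. It contains $S$. Write $\Pi\setminus S$ as a finite union of linear sets, and consider one of them, say $z+P\mathbb N^n$. Its periods lie in $K$, so their sum $v$ is in $D$.

If $y\in z+P\mathbb Z^n$, then $y+tv\in z+P\mathbb N^n$ for all large $t$. By (i), this implies $y\notin S$. Hence, $S=\Pi\setminus E$, where $E$ is the union of these cosets. The construction of $\Pi$ and $E$ takes elementary time. ∎

## Appendix B: Parikh Automata and Counter Machines

Here, we prove the undecidability claims of Theorem 5. A *counter machine* is a deterministic program over finitely many counters with values in $\mathbb N$. Each line either increments a counter and jumps, or stops, or has the shape "if $t=0$ go to $l$, else decrement $t$ and go to $l'$".

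**Proposition 2** ([21, 4]). *It is undecidable whether a counter machine halts from its first line with all counters zero. It is also undecidable whether it halts from every configuration.*

In each undecidable case of Theorem 5, some $S\in\Gamma$ is not perforated. By Theorem 3, it has a dead end $x,y,v$. Consider the $\Gamma$-constraint
$$\mathit{Zero}(t,e):\qquad x+e(y-x)+tv\in S.$$
For $t\ge0$ and $e\in\{0,1\}$, it holds if and only if $e=0$ or $t=0$.

Given a machine $\mathcal M$, we construct an automaton whose states are the lines of $\mathcal M$ and some auxiliary states, all of them accepting. For every counter, it maintains an integer register $t$ and a flag $e$, each as the difference of two Parikh counters. Increments and else-branches update the register in the obvious way. A zero-branch passes through an auxiliary state, raising the flag to $1$ on the way in and lowering it to $0$ on the way out. Stop lines have no outgoing transitions.

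Every transition, including those added below, carries its own letter, so the automaton is deterministic. Its constraint contains the conjunct $\mathit{Zero}(t,e)$ for every register.

**1.)** Some $S'\in\Gamma$ is not equational, so it has a wall $x',v'$. For every register, add the conjunct $x'+(t+1)v'\in S'$. It is true for $t\ge0$ and false for $t=-1$. Registers start at zero and change by at most one per step, so they stay nonnegative on a safety accepting run. Hence, such a run takes the correct branch at every test. Conversely, the computation of $\mathcal M$ satisfies the constraint. So, the automaton is nonempty if and only if $\mathcal M$ does not halt.

**2.)** Some $S'\in\Gamma$ is not order-free, so it has a half-line $x',v'$. For every register, add the conjunct $x'+tv'\in S'$, which is equivalent to $t\ge0$. Also, add a nonaccepting initial state in which the registers can be incremented at will, and from which every line can be entered.

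A co-Büchi accepting run eventually has nonnegative registers and takes only correct branches. So, it ends in an infinite computation of $\mathcal M$. Conversely, every infinite computation, from any configuration, yields such a run. Hence, the automaton is empty if and only if $\mathcal M$ halts from every configuration.

**3.)** If some set in $\Gamma$ is not order-free, then Item 2 applies, as co-Büchi acceptance is a special case of Rabin acceptance. So, assume that $S$ is order-free. By (∗), we can replace $v$ by a multiple such that membership of $x+tv$, and likewise of $y+tv$, is the same for all $t\neq0$. Now, for $e\in\{0,1\}$ and *all* integers $t$, the constraint $\mathit{Zero}(t,e)$ holds if and only if $e=0$ or $t=0$.

We add an auxiliary register $s$, with its own flag and conjunct, and let the automaton work in rounds. A round first changes the registers arbitrarily in unit steps and then tests all of them for zero. Next, it simulates $\mathcal M$ from its first line. Before each decrement of a register $t$, it performs the following check:

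- Move one unit from $t$ to $s$ at least once, and then test $t=0$.
- Move one unit from $s$ to $t$ any number of times, and then test $s=0$.

This check can be completed within the constraint if and only if $t\ge1$, and it then restores both registers. From a stop line, the automaton passes through the only state in $F'$ and starts a new round. We let $C'=\mathbb Z^d$, and all states are in $F$.

If $\mathcal M$ halts, then repeating its computation yields an accepting run. Conversely, an accepting run contains a complete round that satisfies the constraint throughout, and this round simulates a halting computation. So, the automaton is nonempty if and only if $\mathcal M$ halts. ∎
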